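# Distribution-Free Selective Generation with a Few Low-Precision Learned Thresholds in Time $2^{\tilde O(\sqrt d)}$ at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective generator limits hallucination by abstaining, and its usefulness depends on how rarely it abstains. Lee, Kim, Kim and Park proposed to decide with a *neuro-selection function*, a conjunction of linear thresholds on $d$ features, and left the learning of its weights open. Without assumptions on the data, this is an agnostic learning problem, and exhaustive search takes time exponential in $d$.

We give an algorithm that runs in time $2^{\tilde O(\sqrt d)}\,\mathrm{poly}(1/\varepsilon)$ when the number of thresholds and an efficiency tolerance are fixed, and features and weights have polylogarithmically many bits. From i.i.d. data of any distribution, it controls the false discovery rate at level $\varepsilon$. Within the tolerance, it answers as often as every neuro-selection function that meets this level with some slack, allowing for the error of any pseudo-labels used in training. The number of human labels needed for certification is independent of $d$.

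The main tool is a conditional central limit theorem: every distribution can be cheaply decomposed into pieces on which a given linear form is nearly constant or nearly Gaussian. As a corollary, halfspaces with quasi-polynomial integer weights on the Boolean cube are agnostically learnable, to any fixed accuracy and under every distribution, in time $2^{\tilde O(\sqrt d)}$.

## 1 Introduction

Selective generation [1] wraps a language model in a rule that either releases its answer or returns "I don't know" (IDK). The rule must keep the false discovery rate with respect to textual entailment (FDR-E) below a level $\varepsilon$. Since a single confidence score is often weak, [1] introduced neuro-selection functions, which release an answer when $\mathbf W\Phi(\mathbf x)+\mathbf b\ge0$ in each of $u$ coordinates. Their algorithms tune only $\mathbf b$ and have no guarantee on how often they answer.

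The obstacle to learning $\mathbf W$ is computation. Correctness need not be a threshold function of the features, so even the best rule makes mistakes, and these may lie anywhere. The features are also not Gaussian. Already for one threshold with weights $\pm1$ and constant accuracy, the published distribution-free algorithms that we know have running-time exponent $d^{1-o(1)}$.

In this paper, we bring the exponent down to $\tilde O(\sqrt d)$ for a fixed number of thresholds, a fixed tolerance and polylogarithmic precision (Theorem 3). For real features and weights, precision is replaced by a margin $\rho$, which enters the exponent only through $\log(1/\rho)$. The level $\varepsilon$ enters the running time polynomially.

In particular, we learn a feature space from unlabeled questions and then solve one linear program. Polynomials of degree about $\sqrt d$ approximate a threshold well if little mass lies near it, relative to the spread of the linear form. We therefore split the data into pieces on which the unknown form is Gaussian or almost constant (Theorem 1). Three observations make this possible.

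1. A light-tailed variable that is not Gaussian has nonzero skewness under some exponential tilt.
2. A tilt in an unknown direction can be hidden in Gaussian noise and guessed with probability $e^{-O(\sqrt d)}$.
3. On a piece where quadratic forms have small variance, skewness exposes a subspace of dimension $O(\sqrt d)$ that is informative about the form.

The same mechanism removes heavy tails. A remote tail requires many steps, but each is proportionally cheaper.

Finally, the feature space also yields an agnostic learner under the same restrictions (Corollary 1).

### 1.1 Related Work

**Certified selective prediction.** Geifman and El-Yaniv [2] tune one threshold under a risk constraint, and Learn then Test [3] certifies members of a finite candidate family. Lee et al. [1] introduced FDR-E and its control through pseudo-labels. Huang and Juba [4] learn halfspace selectors approximately, assuming Gaussian features.

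**Learning thresholds.** Polynomial regression [5] is the standard agnostic method, but approximating majority requires degree $\Omega(d)$ [6]. Kernel methods take time $\exp(\tilde O(1/\rho))$ at margin $\rho$ [7]. The preprint [12] obtains subexponential agnostic learning of halfspace compositions on the cube. It allows growing $u$, and its exponent is $d^{1-o(1)}$.

Smaller exponents are known for easier problems. They are $\tilde O(\sqrt d)$ for reliable learning of majorities, where the comparator makes no false positives [8], and $\tilde O(d^{1/3})$ for disjunctions [9]. With noiseless labels, $\tilde O(\sqrt d)$ holds for a fixed number of halfspaces [10] and for polyhedra with a margin [11]. Under our restrictions, we match that exponent with arbitrary labels.

**Origins of the tools.** Our Gaussian updates are those of stochastic localization [13]. Guessing a Gaussian vector correlated with the target appears in [14, 10]. Volume potentials are used for outlier removal in [15]. Variances of quadratic forms are linked to central limit theorems for log-concave measures in [16]. Contracting a tensor with a Gaussian vector is common in tensor decomposition [17]. We also use importance sampling as in [18], and one-sided approximation as in [8].

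## 2 Background

### 2.1 Selective Generation

Examples consist of a question $\mathbf x$ and a reference answer $\mathbf y$, drawn i.i.d. from an arbitrary distribution. The label $e\in\{0,1\}$ records whether the generated answer $G(\mathbf x)$ entails $\mathbf y$. A selection function $s$ releases $G(\mathbf x)$ with probability $s(\mathbf x)$. Its efficiency and FDR-E are
$$\mathrm{Eff}(s)=\mathbb E[s(\mathbf x)],\qquad \mathcal R(s)=\mathbb E[(1-e)s(\mathbf x)]/\mathrm{Eff}(s),$$
with $0/0=0$.

A fixed entailment model gives a pseudo-label $\hat e\in\{0,1\}$ from $(\mathbf x,\mathbf y)$. Its false entailment rate is $\mathbb P\{e=0,\hat e=1\}$, which [1] bounds by conformal prediction. Supervised learning is the case $\hat e=e$.

### 2.2 Neuro-Selection Functions

Fix a feature map $\Phi$ into the unit ball of $\mathbb R^d$. Let $\mathcal H_u$ consist of the functions
$$s(\mathbf x)=\prod_{j=1}^u\mathbb 1\{w_j\cdot\Phi(\mathbf x)+b_j\ge0\},\qquad |w_j|\le1 .$$
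For $\rho>0$, define $s^\rho$ by replacing "$\ge0$" with "$\ge\rho$".

Suppose features, weights and biases are multiples of $2^{-B}$. Adding $\rho=4^{-B}/2$ to each bias then leaves $s$ unchanged and gives $s^\rho=s$. We call this the *$B$-bit case*.

### 2.3 Standard Facts

Besides Hoeffding's inequality, Sauer's lemma and Doob's inequalities, we use the following.

- **Matrix Gaussian series** [19]. For symmetric $m\times m$ matrices $B_j$ and independent standard normals $g_j$, $\mathbb E\|\sum g_jB_j\|\le(2\|\sum B_j^2\|\log 2m)^{1/2}$.
- **Esseen's inequality** [20]. Let two laws have characteristic functions $f_1,f_2$, and let the second have density at most $A$. For every $t>0$, their Kolmogorov distance is $O\big(\int_{-t}^t|f_1(y)-f_2(y)|\,|y|^{-1}dy+A/t\big)$.
- **Jackson's theorem** [21]. A $1$-Lipschitz function on an interval of length $A$ is uniformly within $O(A/k)$ of a polynomial of degree $k$.

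The letters $C,c$ and the notation $O(\cdot)$ refer to absolute constants. Running times count operations on real numbers, including Gaussian sampling. Eigendecompositions and linear programs count as polynomial time.

## 3 Problem: Efficient Selective Generation

Given a level $\varepsilon$, a tolerance $\gamma$ and a confidence parameter $\delta$, we seek a selection function $\hat s$ with two properties, holding with probability $1-\delta$. First, $\mathcal R(\hat s)\le\varepsilon$. Second, $\mathrm{Eff}(\hat s)\ge\mathrm{Eff}(s^\rho)-\gamma$ for every $s\in\mathcal H_u$ such that
$$\mathbb E[(1-\hat e)s(\mathbf x)]+\varepsilon_E\ \le\ \varepsilon\,\big(\mathrm{Eff}(s^\rho)-\gamma\big).\tag{1}$$
Here $\varepsilon_E$ is a given bound on the false entailment rate. In the supervised $B$-bit case, (1) reads $\mathcal R(s)\le\varepsilon(1-\gamma/\mathrm{Eff}(s))$. The output need not belong to $\mathcal H_u$.

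## 4 Semi-Supervised Learning of Neuro-Selection Functions

Fix points $\phi_1,\dots,\phi_n$ in the unit ball and a distribution $\pi_0$ on $[n]$. For a small parameter $\eta>0$ and a large constant $C$, put
$$D=100d,\qquad L=\log D,\qquad V=\sqrt D,\qquad T_0=\sqrt d\,(L/\eta)^C .$$

### 4.1 Regular Distributions

Let $\nu$ be a distribution on $[n]$. Suppose that the indices in its support have coordinates $z\in\mathbb R^{d'}$, with $d'\le d$ and $|z|^2\le D$. Define
$$S=\mathbb E_\nu zz^\top,\qquad \Psi(\nu)=\log\det(\mathbf I+S),\qquad \hat z=(\mathbf I+S)^{-1/2}z,\qquad\bar z=\hat z-\mathbb E_\nu\hat z,$$
and the symmetric matrix $\mathcal K(y)=\mathbb E_\nu[(y\cdot\bar z)\,\bar z\bar z^\top]$. Call $\nu$ *regular* if $\mathrm{Var}_\nu(\hat z^\top A\hat z)\le V\|A\|_F^2$ for every symmetric $A$.

**Lemma 1.** *In time $\mathrm{poly}(n,d)$, one can partition the support of $\nu$ into cells $E$ such that every conditional distribution $\nu_E$ is regular and*
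$$\sum_E\nu(E)\log\frac1{\nu(E)}\le\frac{CL^2}{V}\Big(\Psi(\nu)-\sum_E\nu(E)\Psi(\nu_E)\Big).$$

See Appendix A for a proof.

### 4.2 A Sampler and Its Guided Runs

The sampler $Q$ maintains a distribution $\nu$, initially $\pi_0$. It repeatedly picks one of the following $O(L)$ moves uniformly at random, draws a message, and updates $\nu$.

- **Reset.** Let $z$ be the affine image of $\phi$ that has mean zero and identity covariance under $\nu$, in the dimension $d'$ of the affine hull of the support. Toss a fair coin, and accordingly condition $\nu$ on $\{|z|^2\le D\}$ or on its complement. The coordinates $z$ stay fixed until the next Reset.
- **Tilt$(t)$**, for a power of two $t\in[1/D,1]$. Draw $y\sim N(0,\mathbf I)$. Multiply $\nu$ by $\exp(\sqrt t\,y\cdot z-t|z|^2/2)$ and normalize.
- **Split.** Take the partition of Lemma 1, and merge all cells of mass below $e^{-T_0}$ into one leftover cell. Choose each other cell $E$ with probability $\nu(E)/2$, and the leftover cell otherwise. Condition on the chosen cell.
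- **Probe$(k)$**, for a power of two $1\le k\le2d$. Draw $\theta\sim N(0,\mathbf I)$. Let $\Pi$ project onto the $\min(k,d')$ eigenvectors of $\mathcal K(\theta)$ with largest absolute eigenvalues. Draw a uniform unit vector $v$ in the range of $\Pi$, and a uniform multiple of $\eta^2$ in $[-2\sqrt D,2\sqrt D]$. Condition on $v\cdot\bar z$ rounding to that multiple.
- **Stop.** Return $\nu$.

If a move is undefined or conditions on an empty set, the sampler returns $\pi_0$. We write $H$ for the transcript and $\nu_H$ for the output. The sampler sees neither labels nor weights.

For the analysis, fix a form $M(i)=w\cdot\phi_i+b$. A *guided run* draws a hidden index $i\sim\pi_0$, chooses moves using $M$ and the past, and draws messages that may also depend on $i$. It updates $\nu$ by the same rules. We write $\pi$ for the posterior of $i$ given the transcript so far.

The *cost* of a move is the Kullback–Leibler divergence of its law, given $i$ and the past, from its law under $Q$. The expected total cost equals $\mathbb E\log\frac{dP(H\mid i)}{dQ(H)}$. Naming a move costs $O(\log L)$.

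In a guided run, every conditioning event is the one containing $i$, and Reset is used only when $\nu=\pi$. At a Reset, let $\sigma$ be the standard deviation of $M$ before conditioning. If $\sigma>0$, write $X=(M-\mathbb E_\pi M)/\sigma=a\cdot z$, where $|a|=1$. Define
$$Z_\lambda=\mathbb E_\pi e^{\lambda X},\qquad \pi^\lambda=e^{\lambda X}\pi/Z_\lambda .$$

We maintain $\nu=\pi^\lambda$ for a current *position* $\lambda$. To change the position by $\Delta$, with $|\Delta|\le1$, use Tilt$(t)$ with the message
$$y=\sqrt t\,z_i+\Delta a/\sqrt t+N(0,\mathbf I).$$
The likelihood of $z$ is proportional to $\exp(\sqrt t\,y\cdot z-t|z|^2/2-\Delta X)$. Hence the updated $\nu$ is exactly the updated posterior tilted by $\lambda+\Delta$. Take for $t$ the least power of two that is at least $\max(|\Delta|/\sqrt D,1/D)$. The message then costs at most
$$tD+\Delta^2/t=O(1+|\Delta|\sqrt D).\tag{2}$$

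### 4.3 Skewness Gives Information

Write $\kappa_3(\nu)$ for the third central moment of $X$ under $\nu$. Fix a small absolute constant $R\le1/100$, and then a large absolute constant $C_0$.

**Lemma 2.** *Let $\nu$ be regular, $\mathbb E_\nu X^2\le2C_0$ and $\beta>0$. There is a guided Probe of cost $O(VL/\beta^2+\log(D/\eta))$ with the following property. If $|\kappa_3(\nu)|\ge\beta$, then with probability at least $1/2$,*
$$\mathbb E_\nu\big[(X-\mathbb E_\nu X)^2\,(v\cdot\bar z)\big]\ge c\beta .$$

Call a pair $(\lambda,\beta)$ with $|\lambda|\le R$ and $\beta\ge\eta$ *skewed* if
$$\tfrac12\le Z_\lambda\le C_0,\qquad\mathbb E_{\pi^\lambda}X^2\le C_0,\qquad\mathbb E_{\pi^\lambda}X^4\le C_0L(1+\beta^2),\qquad|\kappa_3(\pi^\lambda)|\ge\beta .$$
A *step* at such a pair tilts to $\lambda$ and splits. If afterwards $\mathbb E_\nu X^2\le2C_0$, it also applies Lemma 2 with $\beta/2$. A run is *ideal* if Split reveals the true cell of Lemma 1, without merging.

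**Lemma 3.** *Consider an ideal run between two Resets, with $|z|^2\le D$ on the support. For each fixed $\lambda$, the expected number of steps at position $\lambda$ is at most $N_*=O(L^3\eta^{-8})$.*

The next lemma finds a skewed pair whenever the upper tail is heavy. Let $P_k(\lambda)=\mathbb E_\pi[X_+^ke^{\lambda X}]$.

**Lemma 4.** *Suppose $|X|\le\sqrt D$, $\mathbb E_\pi X^2\le100$, and $10^4\le P_2(\lambda_*)\le2\cdot10^4$ for some $\lambda_*\in[0,R]$. Then there are $h\in[1,\sqrt D]$, a power of two $\ell\in\big(\frac1{4Lh},\frac1{2Lh}\big]$, and $\lambda\in\ell\mathbb Z\cap[0,\lambda_*]$ such that $\lambda_*-\lambda\le2/h$ and $(\lambda,h/100)$ is skewed.*

Thus tails of height about $h$ involve $\tilde O(h)$ positions, and the tilt and probe of each step cost about $\sqrt d/h$. Lemmas 2–4 are proved in Appendices B–D.

### 4.4 A Conditional Central Limit Theorem

**Theorem 1.** *Let $\alpha,\rho\in(0,1/2]$ and $\eta=\exp(-\exp(C/\alpha))$. For every form $M$ with $|w|\le1$, there is a guided run whose expected cost and expected number of moves are at most*
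$$T_1=\sqrt d\,(L/\eta)^{O(1)}\log(2/\rho).$$
*At its end, $\nu_H$ is the posterior of $i$. Moreover, for some $\sigma=\sigma(H,M)$, the values of $M$ on the support of $\nu_H$ lie in an interval of length $2\sigma\sqrt D$, and one of the following holds.*

*(a) $\sigma\le\rho$.*

*(b) Under $\nu_H$, the form $M$ has standard deviation at least $\sigma/2$, and its law is within Kolmogorov distance $\alpha$ of the Gaussian with the same mean and variance.*

See Appendix E for a proof. Since guided runs are cheap, enough independent runs of $Q$ can imitate them. This gives a feature space that does not depend on the weights. Set
$$T=\sqrt d\;L^{C}\,\log(2/\rho)\,\exp(\exp(Cu/\gamma)).$$

**Theorem 2.** *Let $\gamma,\rho,\kappa\in(0,1/2]$. Given any $n$ questions, a randomized algorithm computes in time $\mathrm{poly}(n,e^T,1/\kappa)$ a subspace $\mathcal V\subseteq\mathbb R^n$ of dimension at most $e^T/\kappa^2$, with the following property. For each $s\in\mathcal H_u$, there is a non-random $g\in[-1,1]^n$ such that*
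$$g_i\le s(\mathbf x_i)\ \text{ for all }i,\qquad\frac1n\sum_i\big(s^\rho(\mathbf x_i)-g_i\big)_+\le\gamma,\qquad\mathbb E\min_{f\in\mathcal V}\frac1n\sum_i|f_i-g_i|\le\kappa .$$

See Appendix F for a proof.

### 4.5 Selective Generator Learning Algorithm

Put $\kappa=\varepsilon\gamma/40$. A *base learner* stores $n/2$ pseudo-labeled examples, $n/2-1$ further questions and a random seed. On a query $\mathbf x$, it shuffles the $n$ questions and applies Theorem 2 with $(\gamma/4,\kappa^2/4)$ in place of $(\gamma,\kappa)$. With $\hat{\mathbb E}$ denoting the average over the pseudo-labeled half, it solves
$$\max_{f\in\mathcal V}\ \hat{\mathbb E}\min(f,1)\quad\text{subject to}\quad\hat{\mathbb E}[(1-\hat e)f_+]+\varepsilon_E\le\varepsilon\big(\hat{\mathbb E}\min(f,1)-\gamma/2\big).\tag{3}$$
This is a linear program. The base learner returns the query's coordinate of $f$, clipped to $[0,1]$, or $0$ if (3) is infeasible.

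Let $\bar s$ be the average of $O(\kappa^{-2}\log(4/\delta))$ independent base learners. Draw
$$n_E=\lceil32\log(4/\delta)/(\varepsilon\gamma)^2\rceil$$
human-labeled examples. Output $\hat s=\bar s$ if their mean of $(1-e-\varepsilon)\bar s(\mathbf x)$ is at most $-\varepsilon\gamma/8$. Otherwise output $\hat s=0$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$ and $\gamma,\rho\in(0,1/2]$. For a suitable $n=\mathrm{poly}(e^T,1/\varepsilon)$ and every data distribution, the following hold together with probability at least $1-\delta$.*

1. *$\mathcal R(\hat s)\le\varepsilon$, whatever the quality of the pseudo-labels.*
2. *If $\mathbb P\{e=0,\hat e=1\}\le\varepsilon_E$, then $\mathrm{Eff}(\hat s)\ge\mathrm{Eff}(s^\rho)-\gamma$ for every $s\in\mathcal H_u$ satisfying (1).*

*Training, and each evaluation of $\hat s$, take time $\mathrm{poly}(e^T,1/\varepsilon,\log(1/\delta))$. For fixed $u$ and $\gamma$, and $\log(1/\rho)$ polylogarithmic in $d$, we have $e^T=2^{\tilde O(\sqrt d)}$.*

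**Corollary 1.** *For every distribution of $(\mathbf x,e)$, one can learn from labeled examples, in time $\mathrm{poly}(e^T,\log(1/\delta))$, a randomized classifier whose error is, with probability $1-\delta$, at most*
$$\inf_{s\in\mathcal H_u}\big[\mathbb P\{e=0,s=1\}+\mathbb P\{e=1,s^\rho=0\}\big]+\gamma .$$
*In particular, for fixed $u$ and $\gamma$, intersections of $u$ halfspaces on $\{\pm1\}^d$ with integer weights of size $2^{\mathrm{polylog}\,d}$ are agnostically learnable to excess error $\gamma$ in time $2^{\tilde O(\sqrt d)}$.*

See Appendix G for both proofs.

## 5 Conclusion

A fixed number of low-precision thresholds can be learned for selective generation, at fixed tolerance, in time $2^{\tilde O(\sqrt d)}\,\mathrm{poly}(1/\varepsilon)$. Neither the distribution of the features nor the location of the hallucinations is restricted. Unlabeled questions supply the feature space, pseudo-labels supply the linear program, and human labels supply the certificate.

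**Limitations.** The result is asymptotic, and the number of pseudo-labeled examples is comparable to the running time. The factor in $T$ is doubly exponential in $u/\gamma$. The factor $\log(1/\rho)$ excludes exponentially large weights. The output is randomized and lies outside $\mathcal H_u$, and the base map $\Phi$ is given. We do not prove that the exponent $\sqrt d$ is optimal.

## A Proof of Lemma 1

Suppose $\nu$ is not regular. An eigenvector computation gives a symmetric $A$ with $\|A\|_F=1$ such that $q=\hat z^\top A\hat z-\mathbb E_\nu\hat z^\top A\hat z$ has variance above $V$. Replacing $A$ by $-A$ if necessary, $\mathbb E q_+^2\ge V/2$. Since $|q|\le2D$,
$$V/2\le\int_0^{2D}2y\,\nu(q\ge y)\,dy\le1+2\log(2D)\max_{y\ge1}y^2\nu(q\ge y).$$
Take a maximizing $y$, and put $E=\{q\ge y\}$ and $p=\nu(E)$. Then $py^2\ge cV/L$, which gives $\log(e/p)=O(L)$. Also $p<1$, because $q$ has mean zero.

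Let $\Delta_E=(\mathbf I+S)^{-1/2}(S_E-S)(\mathbf I+S)^{-1/2}$, where $S_E$ is the second moment under $\nu_E$. Then $\Psi(\nu_E)-\Psi(\nu)=\log\det(\mathbf I+\Delta_E)$ and $\|\Delta_E\|_F\ge\langle A,\Delta_E\rangle\ge y$. The eigenvalues $x$ of $\Delta_E$ lie in $(-1,1/p]$, where $\log(1+x)\le x-px^2/4$.

For the complement of $E$, use $\log(1+x)\le x$. The linear terms cancel, so
$$\Psi(\nu)-p\Psi(\nu_E)-(1-p)\Psi(\nu_{E^c})\ge p^2y^2/4\ge cpV/L .$$
The entropy of this split is at most $p\log(e/p)=O(pL)$. Split both parts recursively until all are regular. There are fewer than $n$ splits, and the chain rule for entropy gives the claim. ∎

## B Proof of Lemma 2

Since $\mathbb E\hat z\hat z^\top\preceq\mathbf I$, we have $|\mathbb E\hat z|\le1$ and $\mathrm{Cov}(\hat z)\preceq\mathbf I$. For symmetric $A$ with $\|A\|_F=1$, the standard deviation of $\bar z^\top A\bar z$ is therefore at most $\sqrt V+2\le2\sqrt V$. Cauchy–Schwarz gives
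$$\|\mathcal K(y)\|_F\le2\sqrt V\,|y|\qquad\text{for all }y.$$
By symmetry of the third-moment tensor, $y^\top\sum_j\mathcal K(\mathbf e_j)^2y=\|\mathcal K(y)\|_F^2$. Hence $\mathbb E\|\mathcal K(g)\|=O(\sqrt{VL})$ for $g\sim N(0,\mathbf I)$.

Put $\hat a=(\mathbf I+S)^{1/2}a$. Then $X-\mathbb EX=\hat a\cdot\bar z$ and $|\hat a|^2=1+\mathbb EX^2=O(1)$. Let $B=\mathcal K(\hat a)$ and $\zeta=\beta/(6|\hat a|^2)$.

Send $\theta=\sqrt t\,\hat a+g$ with $t=CVL/\beta^2$, at cost $O(t)$. By Markov's inequality, with probability at least $1/2$ the matrix $\hat B=\mathcal K(\theta)/\sqrt t$ satisfies $\|\hat B-B\|\le\zeta$.

Let $k$ be the least power of two that is at least $\max(1,\min(CV/\beta^2,d'))$. The Frobenius bound shows that all singular values of $B$ after the first $k$ are at most $\zeta$. On the event above, $\|(\mathbf I-\Pi)\hat B\|\le2\zeta$, and so $\|(\mathbf I-\Pi)B\|\le3\zeta$. If $|\kappa_3(\nu)|=|\hat a^\top B\hat a|\ge\beta$, it follows that
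$$|\Pi B\hat a|\ge\beta/|\hat a|-3\zeta|\hat a|=\beta/(2|\hat a|).$$

Send $v$ uniform on the cap $\{v\cdot\Pi B\hat a\ge|\Pi B\hat a|/2\}$ of the unit sphere in the range of $\Pi$. This sphere is covered by $3^k$ such caps, so the cost is $O(k)$. On the event above,
$$\mathbb E[(X-\mathbb EX)^2(v\cdot\bar z)]=v\cdot B\hat a\ge c\beta .$$
Finally, the rounded value of $v\cdot\bar z_i$ costs $O(\log(D/\eta))$. The messages $\theta$ and $v$ are independent of $i$ given the past, so only this last message changes the posterior. ∎

## C Proof of Lemma 3

Let $g_1,\dots,g_{10}$ be the functions $|x|^k\mathbb 1\{x>0\}$ and $|x|^k\mathbb 1\{x\le0\}$ for $0\le k\le4$. The quantities
$$N_j=1+\mathbb E_\pi[g_j(X)e^{\lambda X}]$$
are bounded martingales along the run. Condition on the start of a step at $(\lambda,\beta)$. Write $N_j,N_j',N_j''$ for their values at the start, after the Split, and at the end. We first show that
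$$\xi:=\sum_j\mathbb E|N_j''-N_j|/N_j\ \ge\ c\eta^4/L.\tag{4}$$

**The skewness survives the Split.** Put $\xi_1=c_1\eta/\sqrt L$ for a small constant $c_1$. We may assume $\xi\le\xi_1/2$. By Jensen's and Markov's inequalities, with probability at least $1/2$ we have $|N_j'-N_j|\le\xi_1N_j$ for all $j$.

On this event, $Z_\lambda$ stays in $[1/4,2C_0]$, and the $k$th moment of $X$ under $\pi^\lambda$ changes by $O(\xi_1(1+\mathbb E_{\pi^\lambda}|X|^k))$ for $k\le4$. Cauchy–Schwarz gives $\mathbb E_{\pi^\lambda}|X|^3=O(\sqrt L(1+\beta))$. So $\kappa_3$ changes by $O(c_1\eta(1+\beta))\le\beta/2$. The new $\nu$ is regular and satisfies
$$\mathbb E_\nu X^2\le2C_0,\qquad\mathbb E_\nu X^4\le K:=CL(1+\beta^2),\qquad|\kappa_3(\nu)|\ge\beta/2 .$$
Thus the conclusion of Lemma 2 holds with overall probability at least $1/4$. Condition on such a history, up to and including $v$.

**The last message moves the martingales.** Let $Y$ be the rounded value of $v\cdot\bar z$, and put $U_k=\mathbb E_\nu[(X-\mathbb E_\nu X)^k\mid Y]$. The standard deviation of $Y$ is at most $2$, and $\mathrm{Cov}_\nu(U_2,Y)\ge c\beta-O(\eta^2)$. Since $\eta\le\beta$ is small, $\mathrm{Var}_\nu U_2\ge c_2\beta^2$.

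Let $\xi'=\sum_j\mathbb E|N_j''-N_j'|/N_j'$, computed given this history. For a function $g$, let $A',A''$ be the values of $\mathbb E_\pi[g(X)e^{\lambda X}]$ before and after $Y$ is revealed, and let $Z',Z''$ be those for $g=1$. The $\nu$-law of $Y$ has density $Z''/Z'$ with respect to its $\pi$-law. Hence
$$\mathbb E_\nu\big|\mathbb E_\nu[g\mid Y]-\mathbb E_\nu g\big|=\frac1{Z'}\,\mathbb E\Big|A''-\frac{A'Z''}{Z'}\Big|\le\frac{\mathbb E|A''-A'|}{Z'}+\frac{|A'|\,\mathbb E|Z''-Z'|}{Z'^2}.$$
Expanding the powers gives $\mathbb E_\nu|U_2-\mathbb E_\nu U_2|\le C\xi'$ and $\mathbb E_\nu|U_4-\mathbb E_\nu U_4|\le C\xi'K$.

Since $U_2^2\le U_4$, for every $\tau\ge\mathbb E_\nu U_2$,
$$c_2\beta^2\le\tau\,\mathbb E_\nu|U_2-\mathbb E_\nu U_2|+\mathbb E_\nu[U_4\mathbb 1\{U_2>\tau\}]\le C\xi'(\tau+K)+CK/\tau .$$
Take $\tau$ to be a large constant times $K/\beta^2$. Then $\xi'\ge c\beta^4/(K(1+\beta^2))\ge c\eta^4/L$.

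Unconditionally, $\mathbb E|N_j''-N_j'|\le2\,\mathbb E|N_j''-N_j|$. On the histories considered, $N_j'\ge N_j/2$. This proves (4).

**Counting steps.** At the start of every step at $\lambda$, we have $1\le N_j\le N_{\max}:=CD^2$. The function $f(x)=\log\frac{x}{x+4N_{\max}}$ is concave, and its range on $[1,\infty)$ has length $O(L)$. Also $f''\le-1/(2N_j^2)$ on $[1,N_j]$. Therefore
$$f(N_j)-\mathbb Ef(N_j'')\ge\frac{\mathbb E(N_j-N_j'')_+^2}{4N_j^2}\ge\frac1{16}\Big(\frac{\mathbb E|N_j''-N_j|}{N_j}\Big)^2 .$$
So the supermartingale $\sum_jf(N_j)$ loses at least $\xi^2/160$ in expectation at each step at $\lambda$. Its total expected loss is $O(L)$, and (4) gives the claim. ∎

## D Proof of Lemma 4

Put $r_k=P_{k+1}/P_k=(\log P_k)'$. The functions $P_k$ and $r_k$ are nondecreasing, and $r_k\le\sqrt D$. Since $P_2(0)\le100$, convexity of $\log P_2$ gives
$$\lambda\,r_2(\lambda)\ge1\quad\text{whenever }\lambda\ge0\text{ and }P_2(\lambda)\ge100e.\tag{5}$$

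Let $\lambda_0\in(0,\lambda_*)$ satisfy $P_2(\lambda_0)=P_2(\lambda_*)/2$. By (5), $r_2(\lambda_0)\ge1$. Hence
$$\int_{\lambda_0}^{\lambda_*}r_2=\log2,\qquad\int_{\lambda_0}^{\lambda_*}r_3=\log2+\log\frac{r_2(\lambda_*)}{r_2(\lambda_0)}\le L .$$
So some $\lambda'\in[\lambda_0,\lambda_*]$ has $r_3(\lambda')\le2Lr_2(\lambda')$. Put $h=r_2(\lambda')$. By monotonicity, $(\lambda_*-\lambda')h\le\log2$.

Choose $\ell$ as in the statement, and round $\lambda'$ down to a multiple $\lambda$ of $\ell$. Then $\lambda_*-\lambda\le2/h$. On $[\lambda,\lambda']$, both $r_2$ and $r_3$ are at most $1/\ell$. Therefore
$$\frac{10^4}{2e}\le P_2(\lambda)\le2\cdot10^4,\qquad P_3(\lambda)\ge\frac{10^4h}{2e},\qquad P_4(\lambda)\le4\cdot10^4Lh^2 .$$
By (5), $h\ge1/\lambda\ge1/R$. The negative part consequently satisfies
$$\mathbb E_\pi[X_-^3e^{\lambda X}]\le100/\lambda\le100h,\qquad\mathbb E_\pi[X_-^4e^{\lambda X}]\le100/\lambda^2\le100h^2 .$$

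By Jensen's inequality, $Z_\lambda\ge e^{-10R}\ge1/2$. Also $Z_\lambda\le e+P_2(\lambda)\le3\cdot10^4$. Under $\pi^\lambda$, the first two moments of $X$ are thus bounded independently of $R$. The third moment is at least $h/30$, and the fourth is $O(Lh^2)$.

It follows that $\kappa_3(\pi^\lambda)\ge h/30-C$, with $C$ independent of $R$. Since $h\ge1/R$, this is at least $h/100\ge1$ once $R$ is small. The pair is skewed for large $C_0$. ∎

## E Proof of Theorem 1

The run consists of rounds, each beginning and ending at position $0$.

**One round.**

0. Reset. If $|z_i|^2>D$, begin a new round. Otherwise, if $\sigma\le\rho$, stop.
1. Set $\lambda_*=0$. While $P_2(R)>2\cdot10^4$, move $\lambda_*$ to the nearest point of $[0,R]$ where $P_2\in[10^4,2\cdot10^4]$, and take a step at the pair given by Lemma 4.
2. Do the same with $-X$ in place of $X$, using negative positions.
3. Repeat the following. Tilt to position $0$.
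   - If $\mathbb E_\pi[X^2e^{R|X|}]>10^7$, abandon the round.
   - Otherwise, if some $\lambda\in\eta\mathbb Z\cap[-R/2,R/2]$ has $|\kappa_3(\pi^\lambda)|\ge\eta$, take a step at $(\lambda,\eta)$.
   - Otherwise, stop if $\mathrm{Var}_\pi X\ge1/4$, and begin a new round if not.

We also abandon the round if $\mathbb E_\pi X^2>100$ at any time outside a step, or upon *overflow*. Overflow means that the sum of $\log(1/\nu(E))$ over the true cells of the round's Splits exceeds $T_0$. It can be read from the transcript, because the leftover cell implies it. To abandon a round, tilt to $0$ and begin a new one.

All pairs in phase 3 are skewed if $C_0$ is large. Until overflow, the round agrees with the ideal round, which has no merging and no overflow rule. We analyze the ideal round first. Below, $\mathcal P$ denotes a quantity bounded by $(L/\eta)^{O(1)}$.

**Steps and probes.** In phase 1, there are $O(L)$ possible values of $\ell$, each at least $1/(4L\sqrt D)$. Steps of scale $\ell$ use at most $2/\ell$ positions. By Lemma 3,
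$$\mathbb E[\text{number of steps}]\le\mathcal P\sqrt D,\qquad\mathbb E\sum_{\text{steps}}\ell=O(LN_*)\le\mathcal P .$$
Each of these probes costs $O(VL^2\ell+\log(D/\eta))$. Phase 2 is symmetric. Phase 3 has $O(N_*/\eta)$ steps in expectation. In total, the probes and the names of all moves have expected cost at most $\mathcal P\sqrt D$.

**Travel.** In phase 1, the marker $\lambda_*$ passes a point $\lambda$ upwards only when $P_2(\lambda)\le10^4$, and downwards only when $P_2(\lambda)\ge2\cdot10^4$. The nonnegative martingale $P_2(\lambda)$ makes at most one upcrossing of this interval in expectation. Integrating over $\lambda$, the marker travels at most $3R$ in expectation.

Each step lies within $8L\ell$ of the marker. Adding phases 2 and 3, the total change of position satisfies $\mathbb E\sum|\Delta|\le\mathcal P$. By (2), the tilts have expected cost at most $\mathcal P\sqrt D$.

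**Splits.** At the current position $\lambda$, consider
$$F=Z_\lambda\Psi(\pi^\lambda)=\min_{A\succ0}\ \mathbb E_\pi\big[e^{\lambda X}\big(z^\top Az+\operatorname{tr}A-\log\det A-d'\big)\big].$$
This quantity is nonnegative, is initially at most $D$, and is concave in $\pi$. At a fixed position, no message increases its expectation.

At the minimizer $A=(\mathbf I+S)^{-1}$, the inner bracket lies in $[0,2D]$. Changing the position from $\lambda$ to $\lambda'$, before observing the message, therefore increases $F$ by at most
$$2D\,\mathbb E_\pi(e^{\lambda'X}-e^{\lambda X})_+\le2D|\lambda'-\lambda|\,\mathbb E_\pi[|X|e^{\lambda'X}]=O(D|\lambda'-\lambda|).$$
The last bound holds because the destination is skewed, or is $0$ with $\mathbb E_\pi X^2\le100$. The tilt after abandonment precedes no Split of this round and can be ignored here.

A Split lowers $F$ in expectation by $Z_\lambda\big(\Psi(\nu)-\sum_E\nu(E)\Psi(\nu_E)\big)$. The expected sum of these decreases is thus at most $\mathcal PD$.

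Indices with $|X|\le10$ satisfy $\pi(i)\le2Z_\lambda\nu(i)$. By Lemma 1,
$$\mathbb E\Big[\mathbb 1\{|X(i)|\le10\}\sum_{\text{Splits}}\log\frac1{\nu(E)}\Big]\le\frac{CL^2}{V}\,\mathcal PD\le\frac{T_0}{100},$$
which fixes the constant in $T_0$. Since $\mathbb EX^2=1$ at the Reset, overflow has probability at most $0.02$.

In the actual round, the Splits cost at most $2T_0$ plus $\log2$ each. So an actual round has expected cost and expected number of moves at most $\mathcal P\sqrt D$.

**Number of rounds.** The Reset fails with probability at most $0.01$. By Doob's maximal inequality, $\mathbb E_\pi X^2$ ever exceeds $100$ with probability at most $0.01$.

The positive and negative parts of $\mathbb E_\pi[X^2e^{R|X|}]$ are martingales, bounded by $2\cdot10^4$ at the ends of phases 1 and 2 respectively. So the test in phase 3 causes abandonment with probability at most $0.01$.

With probability at least $0.95$, a round therefore stops the run or divides $\mathrm{Var}_\pi M$ by at least $4$. The second outcome requires $\sigma>\rho$.

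The variance is a supermartingale bounded by $1$. Hence $\log(\mathrm{Var}_\pi M+\rho^2)$ is a supermartingale with range $O(\log(2/\rho))$. Each round either stops with probability at least $1/4$, or multiplies $\mathrm{Var}_\pi M+\rho^2$ by at most $5/8$ with probability at least $1/4$. In the latter case, the logarithm falls by a constant in expectation, since $\log x\le x-1-c\,\mathbb 1\{x\le5/8\}$. The expected number of rounds is $O(\log(2/\rho))$, which gives $T_1$.

**The final law.** When the run stops, $\nu_H=\pi$ and $|X|\le\sqrt D$ on the support, or $M$ is constant there. It remains to prove (b) for a stop in phase 3.

On $[-R/2,R/2]$, the third derivative of $\log Z_\lambda$ is $\kappa_3(\pi^\lambda)$, and the fourth derivative is $O(1)$. So the third derivative is $O(\eta)$ throughout. Let $m$ and $v$ be the mean and variance of $X$, and put
$$\Gamma(\omega)=\mathbb E_\pi e^{\omega X}-e^{m\omega+v\omega^2/2}.$$
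Then $|\Gamma|\le C\eta$ on this real interval, and $|\Gamma|\le C$ on the strip $|\mathrm{Re}\,\omega|\le R/2$.

On the upper half of the strip, the function
$$\log|\Gamma(x+\mathrm iy)/C|-(\log\eta)\cos(\pi x/R)\,e^{-\pi y/R}$$
is subharmonic, bounded above, and nonpositive on the boundary. Here $\pi$ denotes the number. By the maximum principle and conjugation,
$$|\Gamma(\mathrm iy)|\le C\eta^{\exp(-\pi|y|/R)}.$$
Also $|\Gamma(\mathrm iy)|\le C|y|$. Use the geometric mean of these two bounds in Esseen's inequality. Since $v\ge1/4$, the Kolmogorov distance is
$$O\Big(\sqrt{t\,\eta^{\exp(-\pi t/R)}}+1/t\Big).$$
For $t$ a large constant times $1/\alpha$, our choice of $\eta$ makes this at most $\alpha$. ∎

## F Proof of Theorem 2

Let $\pi_0$ be uniform, $\alpha=\gamma/(10u)$ and $T'=(uT_1+1)/\alpha$. Run $Q$ independently $m=\lceil e^{4T'}/\kappa^2\rceil$ times, discarding runs with more than $T'$ moves. Let $\mathcal V$ be spanned by the vectors
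$$i\mapsto n\nu_H(i)\,\mathbb 1\{n\nu_H(i)\le e^{T'}\}\,p(\phi_i),$$
where $H$ ranges over the retained runs, and $p$ over monomials of degree at most $Cu\sqrt D/\alpha^2$. The dimension and running time are as claimed.

Fix $s$, with forms $M_1,\dots,M_u$. Concatenate their guided runs from Theorem 1, omitting the intermediate Stops. For form $j$, put $\tau_j=\rho$ in case (a) and $\tau_j=\alpha\sigma/2$ in case (b). In both cases,
$$\mathbb P\{\rho\le M_j(i)<\tau_j\}\le3\alpha .$$
Supports only shrink, so on the final support $M_j$ ranges over an interval of length at most $4\tau_j\sqrt D/\alpha$.

Let $h_j=\min(1,(M_j)_+/\tau_j)$. By Jackson's theorem, a polynomial $q_j$ of degree $O(\sqrt D/\alpha^2)$ is within $\alpha$ of $h_j$ on that support. The polynomial $p_H=\prod_jq_j-2u\alpha$ then satisfies there
$$\prod_jh_j-4u\alpha\le p_H\le\prod_jh_j\le s .$$
It follows that $\mathbb E(s^\rho(\mathbf x_i)-p_H(\phi_i))_+\le7u\alpha$.

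Let $\Lambda(H)$ be the density of the guided transcript with respect to $Q$. Since $\nu_H$ is the posterior,
$$\frac{dP(H\mid i)}{dQ(H)}=\Lambda(H)\cdot n\nu_H(i).$$
The logarithms of the two factors have nonnegative means, whose sum is at most $uT_1$. Each is a log likelihood ratio, so its negative part has mean at most $1$.

Let $\mathcal E$ be the event that both factors are at most $e^{T'}$ and the run has at most $T'$ moves. Markov's inequality gives $\mathbb P(\mathcal E^c)\le3\alpha$. Define
$$g_i=\mathbb E[\mathbb 1_{\mathcal E}\,p_H(\phi_i)\mid i].$$
Then $-1\le g_i\le s(\mathbf x_i)$, and the average of $(s^\rho-g)_+$ is at most $7u\alpha+3\alpha\le\gamma$.

Finally, $g_i=\mathbb E_Q[\mathbb 1_{\mathcal E}\,\Lambda(H)\,n\nu_H(i)\,p_H(\phi_i)]$. The average of this integrand over the $m$ runs lies in $\mathcal V$. Its terms are bounded by $e^{2T'}$, so its mean absolute error at each $i$ is at most $e^{2T'}/\sqrt m\le\kappa$. ∎

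## G Proofs of Theorem 3 and Corollary 1

**Validity.** By Hoeffding's inequality, the mean in the final test is within $\varepsilon\gamma/8$ of $\mathbb E[(1-e-\varepsilon)\bar s]$, except with probability $\delta/2$. On this event, acceptance implies $\mathcal R(\bar s)\le\varepsilon$. The function $0$ is always valid.

**Efficiency.** Fix $s$ satisfying (1) whose value $c_s=\mathrm{Eff}(s^\rho)$ is within $\gamma/2$ of the supremum over such functions. If there is none, there is nothing to prove.

Consider one base learner and a fresh query, and attach pseudo-labels to all $n$ examples for the analysis. Given the shuffled examples and $\mathcal V$, the training half is a uniformly random half of the indices. Given this half and the solution $f$, the query is uniform in the other half.

The sets $\{i:f_i>t\}$, for $f\in\mathcal V$ and $t\in\mathbb R$, have VC dimension at most $\dim\mathcal V+1$. Apply Sauer's lemma and Hoeffding's inequality for sampling without replacement to these sets and to their intersections with $\{\hat e=0\}$. Then integrate over $t\in[0,1]$. Together with Theorem 2 and Hoeffding's inequality, this shows that for $n=\mathrm{poly}(e^T,1/\kappa)$ the following hold with probability at least $1-\kappa$.

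- For every $f\in\mathcal V$, with $\bar f$ its clipping to $[0,1]$, the two halves give averages of $\bar f$ and of $(1-\hat e)\bar f$ that differ by at most $\kappa$.
- Some $f^*\in\mathcal V$ has $\hat{\mathbb E}|f^*-g|\le2\kappa$.
- $\hat{\mathbb E}g\ge c_s-\gamma/4-2\kappa$.
- $\hat{\mathbb E}[(1-\hat e)s]\le\mathbb E[(1-\hat e)s]+\kappa$.

Since $g\le s$, on this event
$$\hat{\mathbb E}\min(f^*,1)\ge c_s-\gamma/4-4\kappa,\qquad\hat{\mathbb E}[(1-\hat e)f^*_+]+\varepsilon_E\le\varepsilon(c_s-\gamma)+3\kappa .$$
As $7\kappa\le\varepsilon\gamma/4$, the vector $f^*$ is feasible in (3).

Now use $\min(f,1)\le\bar f\le f_+$, and account for the failure event. The base learner's output $s_1$ satisfies
$$\mathbb E s_1\ge c_s-\gamma/4-6\kappa,\qquad\mathbb E[(1-\hat e-\varepsilon)s_1]+\varepsilon_E\le-\varepsilon\gamma/2+4\kappa ,$$
where the expectations include its training data. Moreover, $\mathbb E[(1-e)s_1]\le\mathbb E[(1-\hat e)s_1]+\varepsilon_E$.

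Apply Hoeffding's inequality over the independent base learners. With probability at least $1-\delta/2$,
$$\mathrm{Eff}(\bar s)\ge c_s-\gamma/2,\qquad\mathbb E[(1-e-\varepsilon)\bar s]\le-\varepsilon\gamma/4 .$$
On the event from the validity argument, the final test then accepts. This proves Theorem 3. ∎

**Agnostic learning.** Take $\hat e=e$ and $\kappa=\gamma/40$. Replace (3) by minimization of $\hat{\mathbb E}|e-f|$ over $\mathcal V$, and omit the final test. Because $g\le s$, pointwise
$$|e-g|\le(1-e)s+e(1-s^\rho)+(s^\rho-g)_+ .$$
Clipping does not increase this loss, and $|e-\bar f|=e-\bar f+2(1-e)\bar f$. So the same uniform convergence and averaging show that $\mathbb E|e-\bar s(\mathbf x)|$ meets the stated bound. This is the error of predicting $1$ with probability $\bar s(\mathbf x)$.

For the cube, take $\Phi(\mathbf x)=\mathbf x/\sqrt d$. Given integer weights of size at most $2^B$, choose an equivalent half-integer threshold. After normalization, $s^\rho=s$ for $\rho=2^{-B}/(2d)$. This proves Corollary 1. ∎
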